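\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Hs}{\mathcal{H}}
\DeclareMathOperator{\gr}{Gr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\zer}{zer}

\title{Convergence of a penalty term-based dynamical system\\
via the nonexpansiveness of the resolvent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} We give a short proof of the theorem of Bo\c{t} and Csetnek on the
forward-backward penalty dynamics for constrained variational inequalities. The nonexpansiveness of the
resolvent reduces the analysis to expanding one square, in which the velocity does not occur. The resulting
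inequality yields the integral estimates, the weak ergodic convergence and, under strong monotonicity, the
strong convergence of the trajectories. The step size need not tend to zero, and only the penalty operator
has to be cocoercive.\vspace{1ex}

\noindent\textbf{Key Words.} monotone inclusions, penalty dynamics, resolvent, Fitzpatrick function,
ergodic convergence\vspace{1ex}

\noindent\textbf{AMS subject classification.} 34G25, 47H05, 47J25, 90C25

\section{Introduction and preliminaries}

Many variational inequalities in a real Hilbert space $\Hs$ take the form
\begin{equation}\label{incl}
0\in Ax+Dx+N_C(x),
\end{equation}
with $A$ maximally monotone, $D$ monotone and single-valued, and a feasible set $C$ known only as the set of
zeros of a cocoercive operator $B$. Penalty methods replace the normal cone $N_C$ by a large multiple of $B$.
Building on work of Attouch and Czarnecki \cite{AC}, forward-backward algorithms of this kind were developed
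in \cite{ACP,BC14}. Bo\c{t} and Csetnek then introduced a version in continuous time. Their main result
\cite[Theorem 11]{BC} says that the weighted means of each trajectory converge weakly to a solution of
\eqref{incl}, and that the trajectory itself converges strongly when $A$ is strongly monotone.

The proof in \cite{BC} follows the discrete one in \cite{BC14}. A chain of three lemmas controls the products
of the velocity with the operators $B$ and $D$ and leads to integral estimates. A fourth lemma uses these
estimates to locate the ergodic limit, and its computation is repeated in the strongly monotone case. The same
four lemmas underlie the second order theory in \cite{BCL}. Variants with Tikhonov regularization and several
penalties are studied in \cite{PQS,QSP}. In particular, the discrete scheme in \cite{QSP} admits a monotone
and Lipschitz continuous $D$, the resulting error being absorbed by the Tikhonov term. We know of no other
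proof of \cite[Theorem 11]{BC} itself.

Here we derive the whole theorem from one inequality. We remove the resolvent at the outset by its
nonexpansiveness, in the manner of the classical analysis of projection and forward-backward steps
(cf.\ \cite{Bruck,Passty}). The velocity then occurs only in the square
\begin{equation}\label{identity}
\|\dot x+x-z\|^2=\|x-z\|^2+\frac{d}{dt}\|x-z\|^2+\|\dot x\|^2,
\end{equation}
an expansion used for autonomous nonexpansive operators in \cite{BC17}. No product of the velocity with $B$
or $D$ arises, so the lemmas controlling such products are not needed. The quadratic error caused by $D$ is
handled by a Gronwall argument, like the errors in the Robbins--Siegmund lemma \cite{RS}. This makes the
cocoercivity of $D$ unnecessary. It also covers step sizes which are allowed by the statement in \cite{BC}
but not by its proof (see Remark \ref{rem-hyp}(b)). The use of the Fitzpatrick function with a rescaled normal
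vector is taken from \cite{BC14,BC}, and the argument for the uniqueness of the weak cluster point is that of
Opial \cite{Opial} and Passty \cite{Passty}. All these steps are carried out in full below.

We now fix the notation, which follows \cite{BauC}. The graph, the range and the set of zeros of an operator
$M:\Hs\rightrightarrows\Hs$ are written $\gr M$, $\ran M$ and $\zer M$. For $\gamma\geq0$ we call $M$
\emph{$\gamma$-monotone} if $\langle y-z,y^*-z^*\rangle\geq\gamma\|y-z\|^2$ whenever
$(y,y^*),(z,z^*)\in\gr M$. The case $\gamma=0$ is \emph{monotonicity}, and the case $\gamma>0$ is
\emph{strong monotonicity}. If $M$ is maximally monotone, then by the definition of maximality
\begin{equation}\label{zeros}
\langle z-a,w\rangle\geq0\ \text{ for all }(z,w)\in\gr M\quad\Longrightarrow\quad a\in\zer M.
\end{equation}
We quote two standard facts about a maximally monotone $M$. For $\tau>0$ its \emph{resolvent}
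$J_{\tau M}=(\id+\tau M)^{-1}$ is single-valued and everywhere defined (Minty's theorem). Its sum with a
monotone and Lipschitz continuous map from $\Hs$ to $\Hs$ is maximally monotone
\cite[Corollaries 20.25 and 24.4]{BauC}.

A map $B:\Hs\to\Hs$ is \emph{$\mu$-cocoercive}, where $\mu>0$, if
$\langle y-z,By-Bz\rangle\geq\mu\|By-Bz\|^2$ for all $y,z\in\Hs$. It is then monotone and
$(1/\mu)$-Lipschitz continuous. Its \emph{Fitzpatrick function} \cite{Fitz} is
$$\varphi_B(z,p)=\sup_{y\in\Hs}\big\{\langle z-y,By\rangle+\langle y,p\rangle\big\}.$$
A nonempty set $C\subseteq\Hs$ has the \emph{support function} $\sigma_C(p)=\sup_{c\in C}\langle c,p\rangle$.
Its \emph{normal cone} is $N_C(z)=\{p\in\Hs:\sigma_C(p)=\langle z,p\rangle\}$ at $z\in C$ and is empty
elsewhere.

Our setting is the following. It contains that of \cite{BC}, where $D$ is cocoercive.

\begin{problem}\label{pb}
Given are a maximally monotone operator $A:\Hs\rightrightarrows\Hs$, a monotone and Lipschitz continuous map
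$D:\Hs\to\Hs$, and a $\mu$-cocoercive map $B:\Hs\to\Hs$ with $C:=\zer B\neq\emptyset$. Find a zero of
$$M:=A+D+N_C.$$
\end{problem}

Throughout, $\gamma\geq0$ is a number for which $A$ is $\gamma$-monotone. We take $\gamma>0$ if $A$ is
strongly monotone and $\gamma=0$ otherwise.

\section{The dynamical system with penalty term}

For a starting point $x_0\in\Hs$, the system proposed in \cite{BC} reads
\begin{equation}\label{system}
\left\{\begin{array}{l}
\dot x(t)+x(t)=J_{\lambda(t)A}\big(x(t)-\lambda(t)Dx(t)-\lambda(t)\beta(t)Bx(t)\big),\\
x(0)=x_0.
\end{array}\right.
\end{equation}
The step size $\lambda$ and the penalty parameter $\beta$ are subject to
\begin{itemize}
\item[(H1)] $\lambda,\beta:[0,+\infty)\to(0,+\infty)$ are continuous.
\end{itemize}
A \emph{strong global solution} is a locally absolutely continuous map $x:[0,+\infty)\to\Hs$ which starts at
$x_0$ and satisfies the differential equation almost everywhere.

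We use the nonexpansiveness of the resolvent in the form
\begin{equation}\label{res}
(1+2\gamma\tau)\|J_{\tau A}\xi-z\|^2\leq\|\xi-z-\tau v\|^2
\qquad\text{for }\tau>0,\ \xi\in\Hs,\ (z,v)\in\gr A.
\end{equation}
To check it, write $\xi=y+\tau y^*$ with $y=J_{\tau A}\xi$ and $y^*\in Ay$. The right-hand side equals
$\|y-z\|^2+2\tau\langle y-z,y^*-v\rangle+\tau^2\|y^*-v\|^2$, which is at least $(1+2\gamma\tau)\|y-z\|^2$.

The well-posedness of \eqref{system}, shown in \cite[Section 2]{BC}, also follows from \eqref{res}. Indeed,
with $z=J_{\tau A}\xi$ and $v=(\xi-z)/\tau$ we get, for all $\tau'>0$ and $\xi'\in\Hs$,
$$\|J_{\tau'A}\xi'-J_{\tau A}\xi\|\leq\|\xi'-z-\tau'v\|\leq\|\xi'-\xi\|+|\tau'-\tau|\,\|v\|.$$
So the vector field of \eqref{system} is jointly continuous, and it is Lipschitz continuous in the state,
uniformly on bounded time intervals. By the Cauchy--Lipschitz theorem \cite[Proposition 6.2.1]{Haraux}, such
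a system has exactly one strong global solution $x$. Being a primitive of a continuous function, $x$ is of
class $C^1$ and satisfies \eqref{system} for every $t\geq0$.

\section{Convergence of the trajectories}

From now on $x$ is the solution of \eqref{system}, and we mostly omit the argument $t$. For $p\in\ran N_C$ put
$$G_p(t):=\lambda(t)\beta(t)\left[\sup_{c\in C}\varphi_B\left(c,\frac{p}{\beta(t)}\right)
-\sigma_C\left(\frac{p}{\beta(t)}\right)\right].$$
If $p\in N_C(z)$, then $\sigma_C(p/\beta)=\langle z,p/\beta\rangle$. Choosing $c=z$ and using the definition
of $\varphi_B$, we get
\begin{equation}\label{fitz}
\lambda\langle y-z,p\rangle\leq\lambda\beta\langle y-z,By\rangle+G_p\qquad\text{for all }y\in\Hs.
\end{equation}
The case $y=z$ shows that $G_p\geq0$.

The following lemma contains the only Lyapunov estimate we need.

\begin{lemma}\label{lem}
In the setting of Problem \ref{pb}, assume {\rm(H1)} and let $\varepsilon\in(0,1)$ and $t_0\geq0$ satisfy
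\begin{equation}\label{eps}
(1+\varepsilon)\lambda\beta\leq2(1-\varepsilon)\mu\quad\text{on }[t_0,+\infty).
\end{equation}
Given $(z,w)\in\gr M$, write $w=v+Dz+p$ with $v\in Az$ and $p\in N_C(z)$, and put
$$u:=x-z,\qquad q:=\lambda\beta\langle u,Bx\rangle,\qquad
R:=\varepsilon G_{2p/\varepsilon}+\Big(1+\frac1\varepsilon\Big)\lambda^2\|Dx+v\|^2.$$
Then $q\geq\mu\lambda\beta\|Bx\|^2\geq0$ on $[0,+\infty)$, and on $[t_0,+\infty)$
\begin{equation}\label{key}
\frac{d}{dt}\|u\|^2+\|\dot x\|^2+\varepsilon q+2\gamma\lambda\|u+\dot x\|^2+2\lambda\langle u,w\rangle\leq R.
\end{equation}
\end{lemma}

\begin{proof}
The bound on $q$ is the cocoercivity of $B$, since $Bz=0$. Put $f:=\lambda\beta Bx+\lambda(Dx+v)$. By
\eqref{system} and \eqref{res},
\begin{equation}\label{square}
(1+2\gamma\lambda)\|u+\dot x\|^2\leq\|u-f\|^2=\|u\|^2-2q-2\lambda\langle u,Dx+v\rangle+\|f\|^2.
\end{equation}
The monotonicity of $D$, followed by \eqref{fitz} for $2p/\varepsilon\in N_C(z)$, gives
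$$-2\lambda\langle u,Dx+v\rangle\leq2\lambda\langle u,p-w\rangle
\leq\varepsilon q+\varepsilon G_{2p/\varepsilon}-2\lambda\langle u,w\rangle.$$
Young's inequality, followed by \eqref{eps} and the bound on $q$, gives
\begin{align*}
\|f\|^2&\leq(1+\varepsilon)\lambda^2\beta^2\|Bx\|^2+\Big(1+\frac1\varepsilon\Big)\lambda^2\|Dx+v\|^2\\
&\leq2(1-\varepsilon)q+\Big(1+\frac1\varepsilon\Big)\lambda^2\|Dx+v\|^2.
\end{align*}
Hence the right-hand side of \eqref{square} is at most
$\|u\|^2-\varepsilon q-2\lambda\langle u,w\rangle+R$. In view of \eqref{identity}, this is \eqref{key}.
\end{proof}

The remaining hypotheses are those of \cite{BC}:
\begin{itemize}
\item[(H2)] $A+N_C$ is maximally monotone and $\zer M\neq\emptyset$;
\item[(H3)] $\int_0^{+\infty}\lambda^2(t)\,dt<+\infty$ and $\int_0^{+\infty}\lambda(t)\,dt=+\infty$;
\item[$(H_{fitz})$] $\int_0^{+\infty}G_p(t)\,dt<+\infty$ for each $p\in\ran N_C$.
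\end{itemize}

\begin{remark}\label{rem-hyp}
(a) By (H2) and the sum rule quoted in Section 1, $M=(A+N_C)+D$ is maximally monotone.

(b) The hypotheses do not force $\lambda$ to tend to zero, or even to be bounded. For example, add to
$1/(1+t)$ a continuous spike of height $n$ and width $n^{-4}$ at each integer $n\geq1$, and let
$\beta=1/\lambda$. Then (H1) and (H3) hold, $\lambda\beta=1$, and $\lambda/\beta$ is integrable. The last
property implies $(H_{fitz})$ when $B$ is the $1$-cocoercive gradient of
$\frac12\operatorname{dist}^2(\cdot,C)$; see \cite[Remark 10(c)]{BC}. The proof of \cite[Lemma 8]{BC} infers
from $\liminf_{t\to+\infty}\lambda(t)=0$ that $\lambda(t)$ is small for all large $t$, so it does not cover
such step sizes. In \cite{BCL} the condition $\lambda(t)\to0$ is part of (H3). We do not need it.
\end{remark}

We can now prove \cite[Theorem 11]{BC}, for $D$ merely monotone and Lipschitz continuous.

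\begin{theorem}\label{main}
In the setting of Problem \ref{pb}, suppose that {\rm(H1)--(H3)} and $(H_{fitz})$ are satisfied and that
$\limsup_{t\to+\infty}\lambda(t)\beta(t)<2\mu$. Then the solution $x$ of \eqref{system} and its weighted means
$$\tilde x(t):=\frac{1}{\int_0^t\lambda(s)\,ds}\int_0^t\lambda(s)x(s)\,ds,\qquad t>0,$$
have the following properties:
\begin{itemize}
\item[\rm(i)] for each $z\in\zer M$ the limit $\lim_{t\to+\infty}\|x(t)-z\|$ exists and is finite, and the
functions $\|\dot x\|^2$, $\lambda\beta\langle Bx,x-z\rangle$ and $\lambda\beta\|Bx\|^2$ are integrable on
$[0,+\infty)$;
\item[\rm(ii)] as $t\to+\infty$, $\tilde x(t)$ tends weakly to a zero of $M$;
\item[\rm(iii)] if $A$ is strongly monotone, then $M$ has exactly one zero, and $x(t)$ tends to it in norm as
$t\to+\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
The assumption on $\lambda\beta$ allows us to fix $\varepsilon$ and $t_0$ as in \eqref{eps}. We keep the
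notation of Lemma \ref{lem}.

First take $z\in\zer M$ and $w=0$. As $D$ is Lipschitz continuous, $\|Dx+v\|^2/(1+\|u\|^2)$ is bounded. So,
by \eqref{key}, there is a constant $K$ such that
$$\frac{d}{dt}\ln\big(1+\|u\|^2\big)\leq\frac{R}{1+\|u\|^2}\leq\varepsilon G_{2p/\varepsilon}+K\lambda^2
\quad\text{on }[t_0,+\infty).$$
The right-hand side is integrable, hence $x$ is bounded, and so is $Dx$. By (H3) and $(H_{fitz})$, it follows
that $R$ is integrable for \emph{every} $(z,w)\in\gr M$. Integrating \eqref{key}, we obtain for every such pair
\begin{equation}\label{int}
\sup_{T>0}\int_0^T\Big(\|\dot x\|^2+\varepsilon q+2\gamma\lambda\|u+\dot x\|^2
+2\lambda\langle u,w\rangle\Big)dt<+\infty,
\end{equation}
the integrand being continuous, and thus bounded, on $[0,t_0]$. Its first three terms are nonnegative.

(i) Let $z\in\zer M$ and $w=0$. By \eqref{key}, the nonnegative function
$t\mapsto\|u(t)\|^2+\int_t^{+\infty}R(s)\,ds$ is nonincreasing on $[t_0,+\infty)$, so $\|u(t)\|$ converges. By
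\eqref{int}, the functions $\|\dot x\|^2$ and $q$ are integrable, and so is $\lambda\beta\|Bx\|^2\leq q/\mu$.

(ii) Let $(z,w)\in\gr M$. Keeping only the last term in \eqref{int}, we see that
$\langle\tilde x(T)-z,w\rangle\int_0^T\lambda(t)\,dt$ is bounded above. Since
$\int_0^T\lambda(t)\,dt\to+\infty$, each weak sequential cluster point $a$ of $\tilde x$ at $+\infty$
satisfies $\langle a-z,w\rangle\leq0$. Thus $a\in\zer M$, by \eqref{zeros} and Remark \ref{rem-hyp}(a). If
$a$ and $b$ are two such cluster points, then
$$2\langle x(t),a-b\rangle=\|x(t)-b\|^2-\|x(t)-a\|^2+\|a\|^2-\|b\|^2$$
converges by (i), and its weighted means $2\langle\tilde x(t),a-b\rangle$ have the same limit. Therefore
$\langle a,a-b\rangle=\langle b,a-b\rangle$, that is, $a=b$. Being bounded, $\tilde x$ converges weakly to
its only cluster point.

(iii) Now $\gamma>0$. Let $z\in\zer M$ and $w=0$. We have
$$\lambda\|u\|^2\leq\lambda\|u+\dot x\|^2-2\lambda\langle u,\dot x\rangle
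\leq\lambda\|u+\dot x\|^2+\|\dot x\|^2+\lambda^2\|u\|^2,$$
and the right-hand side is integrable by \eqref{int}, (H3) and the boundedness of $u$. Since $\lambda$ is not
integrable, the limit of $\|u(t)\|$ found in (i) is zero. So $x(t)\to z$ for each $z\in\zer M$, which also
shows that $z$ is unique.
\end{proof}

\begin{remark}
With one more inequality, $2\mu$ can be replaced by $4\mu$ in Theorem \ref{main}. If we keep the term
$\tau^2\|y^*-v\|^2$ discarded in the proof of \eqref{res}, the left-hand side of \eqref{square} gains the
summand $\|\dot x+f\|^2$. By Young's inequality,
$$\|\dot x+f\|^2\geq\frac{\|f\|^2}{2+\varepsilon}-\frac{\|\dot x\|^2}{1+\varepsilon}.$$
The coefficient of $\|f\|^2$ in \eqref{square} thus drops to $\frac{1+\varepsilon}{2+\varepsilon}$, and
\eqref{eps} can be relaxed to $\frac{(1+\varepsilon)^2}{2+\varepsilon}\lambda\beta\leq2(1-\varepsilon)\mu$.
This holds for small $\varepsilon$ and large $t$ if $\limsup_{t\to+\infty}\lambda(t)\beta(t)<4\mu$. One
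obtains \eqref{key} with $\frac{\varepsilon}{1+\varepsilon}\|\dot x\|^2$ in place of $\|\dot x\|^2$, which
does not affect the proof of the theorem. For constant step sizes and without a penalty term, the factor $4$
is known; see \cite{AA} and \cite[Corollary 4.4]{BDP}.
\end{remark}

\end{document}
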